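# The Lipschitz Complexity of Consistency Sampling under the Variance Exploding Forward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Most discretization guarantees for consistency models rest on a Lipschitz bound for the consistency function. A recent analysis under the variance exploding process takes this bound to be $R^2/t^2$ at noise level $t$, for data of size $R$. We determine which Lipschitz constants are actually needed.

To map the noised version of an arbitrary target in the $d$-dimensional ball of radius $R$ back to within $W_2$ distance $\epsilon$, the necessary and sufficient constant is $\Theta(\sqrt d\,\rho^3/(t\epsilon^2))$. Here $\rho=\min\{R,t\sqrt d\}$, and $\epsilon$ is at most a small constant times $\rho$. With the bound $R^2/t^2$ and bounded intermediate samples, a sampler whose last noise level is $\tau$ has worst-case error $\Omega(\min\{R,d\tau^2/R\})$, however it is trained and however many steps it takes. Eight steps attain this floor.

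We also find the minimax error of $N$-step sampling, up to logarithms, for fixed $d\ge2$ and $N$, nonincreasing re-noising levels below $R$, and Lipschitz constants that are at least polylogarithmic. Our upper bounds construct maps with the right output law. They do not assert that distillation finds these maps.

## 1 INTRODUCTION

A consistency model (Song et al., 2023) learns maps $f(\cdot,t)$ that carry the noised distribution $q_t$ back to the data distribution $q_0$. It is trained on a grid of $K$ noise levels. It samples either in one call or by alternately adding noise and calling $f$.

The paper *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited below as [DC], bounds the grid size by $K=O(\epsilon^{-4-3/(2a)})$ for the EDM grid with exponent $a$. It improves the exponent for two-step sampling. Both results use its Assumption 4, that $f(\cdot,t)$ is $R^2/t^2$-Lipschitz. Two matters decide how far such results can go.

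- **The Lipschitz profile.** A smaller constant gives a better bound on $K$, but a function that is too smooth cannot generate the target.
- **The role of later steps.** The analysis credits a second step with contracting earlier errors. It leaves open how much a later step can achieve, and [DC] asks how to choose its noise level.

This leads to the following question.

*Given the noise levels and the Lipschitz constants of a consistency sampler, how accurately can it generate an arbitrary bounded distribution?*

**Theorem 1.** (Informal) *For $\epsilon\le c\min\{R,t\sqrt d\}$, the least Lipschitz constant that suffices to map $q_t$ to within $W_2$ distance $\epsilon$ of $q_0$, for every $q_0$ in the ball of radius $R$, is*

$$L^*(t,\epsilon)\asymp\begin{cases}d^2t^2/\epsilon^2,& t\le R/\sqrt d,\\ R^3\sqrt d/(t\epsilon^2),& t\ge R/\sqrt d.\end{cases}$$

The profile rises to a peak of $dR^2/\epsilon^2$ and then decays like $1/t$. Table 1 compares our results with earlier ones.

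Table 1: Limits of Lipschitz generation. Row 1 concerns modes at distances of order one. The last row requires the conditions of Theorem 2(b).

| Input | Targets | Steps | Result | Reference |
|---|---|---|---|---|
| Gaussian | $m\le d$ balanced modes | 1 | off-support mass between $\sqrt{\log m}/L$ and $\sqrt{m\log m}/L$ | Issenhuth et al. (2023) |
| $q_t$ | bounded | 1, 2 | $L=R^2/t^2$ is assumed | [DC] |
| $q_t$ | all bounded | 1 | $L^*\asymp\sqrt d\rho^3/(t\epsilon^2)$ | Theorem 1 |
| Gaussian | all bounded | any | error floor $\min\{R,d\tau_N^2/R\}$ when $L=R^2/t^2$ | Corollary 1 |
| Gaussian | all bounded | $N$ | error $\tilde\Theta(e_N)$, with $e_n=\max\{e_{n-1},\tau_n\}/\sqrt{L_n}$ | Theorem 2 |

Our contributions are as follows.

- We determine the worst-case Lipschitz profile up to universal constants, in every dimension and at every noise level.
- We find the exact accuracy floor imposed by Assumption 4 of [DC]. No increase of $K$ removes it.
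- For fixed $d\ge2$ and $N$, and under the conditions stated in the abstract, we determine the multi-step minimax error up to logarithms. This gives a rule for choosing the sampling times.

## 2 RELATED WORK

**Consistency models.** Lyu et al. (2024), Li et al. (2024), Dou et al. (2024) and [DC] prove upper bounds under Lipschitz assumptions. Spagnoletti et al. (2026) analyze a multi-step recursion in which each step multiplies the previous error by a stability constant. Chen et al. (2025) observe that the exact consistency function need not be Lipschitz, and give bounds that avoid the assumption. These works bound the error of a model whose training loss is assumed small. We ask what any model with given Lipschitz constants can achieve.

**Lipschitz generators.** Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to show that a Lipschitz generator leaves mass between separated modes. Our lower bound uses their idea. For one step from pure noise, it is essentially their argument with exponentially many modes. For a scalar input, arXiv:2612.36284 gives sharp slope bounds from gap crossing and covering.

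We add a lower bound that survives arbitrary earlier sampling steps, and matching constructions for all bounded targets. In fixed dimension, the $1/L$ dependence of the one-step squared error is related to the singular-set estimates of Carlier et al. (2024).

## 3 THE FORWARD PROCESS AND THE CONSISTENCY SAMPLER

### 3.1 THE FORWARD PROCESS

Let $B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^d$, and let $\mathcal P_R$ be the set of laws supported in it. The variance exploding process has marginals $q_t=q_0*\mathcal N(0,t^2I_d)$. We write

$$\rho(t)=\min\{R,t\sqrt d\}.$$

### 3.2 THE CONSISTENCY SAMPLER

An $N$-step sampler with levels $\tau_1,\dots,\tau_N$ computes

$$X^0=0,\qquad X^n=f_n(X^{n-1}+\tau_nZ_n),\tag{1}$$

where the $Z_n$ are independent standard Gaussian vectors. Let $p_n$ be the law of $X^n$. For a consistency model, $\tau_1=T$ and $f_n=f(\cdot,\tau_n)$.

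**Notation.** The Euclidean norm is $|\cdot|$, and $f\sharp\mu$ is the push-forward of $\mu$. Constants $c,C$ and those implicit in $\asymp$ are universal unless stated otherwise.

## 4 THE LIPSCHITZ COMPLEXITY OF CONSISTENCY SAMPLING

We begin with a single noise level.

**Theorem 1.** *Let $d\ge1$ and $R,t,L>0$, and suppose that $L\ge1$ or $t\sqrt d\ge R$. Then*

$$\sup_{q_0\in\mathcal P_R}\ \inf_{\mathrm{Lip}(f)\le L}W_2^2(f\sharp q_t,q_0)\ \asymp\ \rho(t)^2\min\Big\{1,\frac{\rho(t)\sqrt d}{tL}\Big\}.$$

*The lower bound holds for all $L>0$.*

The hard targets are finitely supported, contain the origin and have diameter $R$. They therefore satisfy the data assumption of [DC].

**Remark 1.** [DC] motivates the profile $R^2/t^2$ by identifying the consistency function with the posterior mean. These are different maps. For $\mathcal N(0,s^2)$, the posterior mean has slope $s^2/(s^2+t^2)$, while the flow map to time zero has slope $s/\sqrt{s^2+t^2}$. Theorem 1 applies to every map with the right output law.

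### 4.1 MULTI-STEP SAMPLING

**Assumption 1.** *Each $f_n$ is $L_n$-Lipschitz, and $\mathbb E|X^n|^2\le4R^2$ for $n<N$.*

The moment condition holds if intermediate samples are clipped to $B_R$. It also holds if $W_2(p_n,q_0)\le R$. Define the minimax error

$$\mathcal E(\tau,L)=\sup_{q_0\in\mathcal P_R}\ \inf_{f_1,\dots,f_N}W_2(p_N,q_0),$$

where the infimum is over samplers satisfying Assumption 1. Put $\ell_n=\tau_nL_n\cdots L_N$ and $\bar\ell_n=(\ell_n^2+\dots+\ell_N^2)^{1/2}$.

**Theorem 2.** *(a) Let $\rho_1=R$ and $\rho_n=\rho(\tau_n)$ for $n\ge2$. For all $d$, $N$, levels and Lipschitz constants,*

$$\mathcal E(\tau,L)^2\ge c\max_{n\le N}\ \rho_n^2\min\{1,\rho_n\sqrt d/\bar\ell_n\}.$$

*The term $n=1$ does not need the moment condition.*

*(b) Let $d\ge2$ and $R\ge\tau_2\ge\dots\ge\tau_N>0$. Suppose $\tau_1L_1/R,L_2,\dots,L_N\ge1$, and define*

$$e_1^2=\frac{R^3}{\tau_1L_1},\qquad e_n=\frac{\max\{e_{n-1},\tau_n\}}{\sqrt{L_n}}.\tag{2}$$

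*There is a constant $C(d,N)$ such that the following holds with $\Gamma=(2+\log(R/e_N))^{C(d,N)}$. If $\tau_1L_1/R,L_2,\dots,L_N\ge\Gamma$, then*

$$cN^{-1/4}e_N\le\mathcal E(\tau,L)\le\Gamma^{N+1}e_N.$$

Stability analyses multiply the previous error by $L_n$. The optimal sampler divides it by $\sqrt{L_n}$, because a steep map can clear mass that was left between modes.

**The choice of sampling times.** Suppose $L_n=L(\tau_n)\ge1$ for $n\ge2$, where both $L(\tau)$ and $\tau^2/L(\tau)$ are nondecreasing. This includes constant profiles and profiles of the form $1+\Lambda\tau$.

Then $\max\{e,\tau\}^2/L(\tau)$ is smallest at $\tau=e$, and its minimum is nondecreasing in $e$. Hence $e_N$ is minimized by $\tau_n=e_{n-1}$: *re-noise at the level of the current error*. For example, if $\tau_1L_1/R=L_2=\dots=L_N=L$ and $L$ is large, the optimal error is $\tilde\Theta(RL^{-N/2})$.

For the profile of [DC], we obtain universal constants in every dimension.

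**Corollary 1.** *Suppose Assumption 1 holds with $L_n=R^2/\tau_n^2$, and let $\tau>0$.*

*(a) There is a target on which every sampler with $\tau_N\ge\tau$, for any $N$, has $W_2(p_N,q_0)\ge c\min\{R,d\tau^2/R\}$.*

*(b) For every $q_0\in\mathcal P_R$, every $\tau_1$ and all $\tau_2,\dots,\tau_8\in[\tau,2\tau]$, some eight-step sampler has $W_2(p_8,q_0)\le C\min\{R,d\tau^2/R\}$.*

**Consequences for discretization.** The choices of $T$ and $\tau_2$ in [DC] tend to infinity as $\epsilon\to0$. Once both exceed $R$, we have $\bar\ell_1\le2R$. Theorem 2(a) then gives error at least $cR$ on a fixed target. For that target and small $\epsilon$, the hypotheses of the one-step and two-step guarantees of [DC] cannot all hold, whatever $K$ is.

More generally, consider a sampler as in Corollary 1 that ends at one of the grid points $t_1<\dots<t_K$ above the early stopping time. Accuracy $\epsilon<cR$ on all targets forces $t_1\le C\sqrt{R\epsilon/d}$. The EDM grid has $t_1\ge TK^{-a}$. With the choice $T\ge R^{3/2}\epsilon^{-1/2}$ of [DC], this gives

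$$K\ge(cR\sqrt d/\epsilon)^{1/a}$$

for any training method and any number of sampling steps.

### 4.2 PROOF SKETCH AND TECHNIQUES

**The lower bound.** Take a net with spacing of order $\rho(t)$. A volume count, as in Shannon's sphere-packing argument, shows that no bounded input can select a typical net point through noise of level $t$. Fresh noise must choose among $e^{\Omega(d)}$ points, and isoperimetry forces mass into the gaps.

**One step.** Displacement interpolation separates the cells of an optimal transport map, by the Monge–Mather shortening principle (Villani, 2009, Chapter 8). We extend from the separated cells, in the manner of a Yosida approximation. The error involves a third moment of the displacement, so we transport with the quartic cost. The pointwise inequality (6) turns the error into a difference of two nearly equal integrals.

**Many steps.** We store the partly generated sample on a tree embedded in $\mathbb R^d$, the H-tree of circuit layout. Undecided mass stays away from the leaves. We spread it with a sawtooth, a device also used by Bailey and Telgarsky (2018). The next step splits this mass by recursive cuts, as in Ajtai et al. (1984), and leaves only a $\tilde O(1/L)$ fraction undecided.

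## 5 CONCLUSION

We found the Lipschitz constant needed to map noised bounded data back to its law, and the accuracy floor imposed by the profile $R^2/t^2$. Under the conditions of Theorem 2(b), recursion (2) gives the value of each further sampling step.

**Future work and limitation.** Our maps need not approximate the probability flow, which may require larger constants. We do not claim that the lower bound on $K$ is tight. Theorem 2(b) excludes $d=1$ and loses logarithms whose power depends on $d$ and $N$. Its sharp dependence on $d$ remains open.

## REFERENCES

- [DC] *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process.*
- Ajtai, Komlós, Tusnády (1984). On optimal matchings. *Combinatorica*.
- Bailey, Telgarsky (2018). Size-noise tradeoffs in generative networks. NeurIPS.
- Bakry, Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
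- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Carlier, Delalande, Mérigot (2024). Quantitative stability of the pushforward operation by an optimal transport map.
- Chen, Zhang, Oertell, Sun (2025). Convergence of consistency model with multistep sampling under general data assumptions. arXiv:2505.03194.
- Dou, Chen, Wang, Yang (2024). Theory of consistency diffusion models. ICML.
- Gangbo, McCann (1996). The geometry of optimal transportation. *Acta Math.*
- Issenhuth, Tanielian, Mary, Picard (2023). Unveiling the latent space geometry of push-forward generative models. arXiv:2207.10541.
- Li, Huang, Wei (2024). Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802.
- Lyu, Chen, Feng (2024). Convergence guarantee for consistency models. arXiv:2308.11449.
- Salmona, De Bortoli, Delon, Desolneux (2022). Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.
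- Song, Dhariwal, Chen, Sutskever (2023). Consistency models. arXiv:2303.01469.
- Spagnoletti, Haji-Ali, Almansa, Durmus, Moulines, Pereyra (2026). Iterating consistency models. arXiv:2610.03414.
- Tanielian, Issenhuth, Dohmatob, Mary (2020). Learning disconnected manifolds: a no GAN's land. ICML.
- Villani (2009). *Optimal Transport: Old and New.*
- *Rate-Optimal All-Time Wasserstein Generation by Fixed ReLU Recurrences* (2026). arXiv:2612.36284.

# APPENDIX

We use three standard results.

- **Isoperimetry** (Bakry and Ledoux, 1996; Caffarelli, 2000). Let $\gamma$ be a Gaussian measure with identity covariance, conditioned on a convex set of positive measure. Then $\gamma(A^r)\ge\Phi(\Phi^{-1}(\gamma(A))+r)$. Here $A^r$ is the closed $r$-neighborhood of $A$, and $\Phi$ is the normal distribution function.
- **Optimal maps** (Gangbo and McCann, 1996). For laws with finite fourth moments and an absolutely continuous source, the cost $|x-y|^4$ has an optimal map. Its graph over a Borel set of full measure is cyclically monotone for this cost.
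- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

## A THE LOWER BOUNDS

For $\Delta\le R/2$, let $\{y_1,\dots,y_M\}$ be a maximal $\Delta$-separated subset of $B_{R/2}$ that contains the origin and two antipodal boundary points. Maximality gives $M\ge(R/(2\Delta))^d$. Let $q^\Delta$ be the uniform law on this set.

**Lemma 1.** *Let $X$, $Z\sim\mathcal N(0,I_d)$ and $Z'\sim\mathcal N(0,I_k)$ be independent, with $k\ge0$ and $\mathbb E|X|^2\le4R^2$. Suppose $(z,z')\mapsto F(tz,z')\in\mathbb R^d$ is $\ell$-Lipschitz. If $\Delta\le10^{-4}\rho(t)$, the law $p$ of $F(X+tZ,Z')$ satisfies*

$$W_2^2(p,q^\Delta)\ge\frac{3\Delta^2}{128}\min\Big\{1,\frac{\Delta\sqrt d}{5\ell}\Big\}.$$

**Proof.** *Most cells are small.* Let $\Omega$ be the ball of radius $8R+4t\sqrt d\le12Rt\sqrt d/\rho(t)$. Consider the measure

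$$\omega=(2\pi t^2)^{-d/2}\,\mathrm{Leb}|_\Omega\otimes\mathcal N(0,I_k).$$

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the total mass of $\omega$ is at most $(20R/\rho(t))^d\le0.004^dM$.

The sets $A_i=\{(w,z'):w\in\Omega,\ |F(w,z')-y_i|\le\Delta/4\}$ are disjoint. Call $i$ *light* if $\omega(A_i)\le8\cdot0.004^d$. At most $M/8$ indices are not light.

*Small cells have large shells.* Fix $x$ with $|x|\le8R$. Let $\gamma_x$ be the law of $(x+tZ,Z')$ conditioned on $x+tZ\in\Omega$, an event of probability at least $15/16$. For light $i$,

$$\gamma_x(A_i)\le\tfrac{16}{15}\omega(A_i)\le e^{-3d}\le\Phi'(\sqrt d+1)\le\Phi(-\sqrt d).$$

Measure distances in the coordinates $(w/t,z')$, and put $r=\min\{\Delta/(5\ell),d^{-1/2}\}$. If $\gamma_x(A_i)=\Phi(-b)>0$, then $b\ge\sqrt d\ge r$. Isoperimetry and the inequality $\Phi'(b)\ge b\Phi(-b)$ give

$$\gamma_x(A_i^r\setminus A_i)\ge r\Phi'(b)\ge r\sqrt d\,\gamma_x(A_i).\tag{3}$$

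On the part of $A_i^r\setminus A_i$ where $w\in\Omega$, we have $\Delta/4<|F-y_i|<\Delta/2$. These shells are therefore disjoint. On each of them, $F$ is farther than $\Delta/4$ from the whole net.

*Conclusion.* Couple the output optimally with $Y\sim q^\Delta$. They differ by more than $\Delta/4$ with probability at most $\alpha=16W_2^2(p,q^\Delta)/\Delta^2$. With probability at least $1-\alpha-\frac18-\frac1{16}-\frac1{16}$, we thus have $|X|\le8R$ and $(X+tZ,Z')$ lies in a light cell.

Sum (3) over light cells, undo the conditioning and integrate over $x$. This gives $\alpha\ge r\sqrt d(\frac34-\alpha)$. Since $r\sqrt d\le1$, it follows that $\alpha\ge\frac38r\sqrt d$. ∎

**Proof of the lower bound in Theorem 1.** Take $\Delta=10^{-4}\rho(t)$, $X\sim q^\Delta$, $k=0$ and $\ell=tL$. ∎

**Proof of the lower bounds in Theorem 2.** The output of (1) is $\ell_j$-Lipschitz in $Z_j$. Given $X^{n-1}$, it is therefore $\bar\ell_n$-Lipschitz in $(Z_n,\dots,Z_N)$. For $n\ge2$, apply Lemma 1 with $X=X^{n-1}$, $t=\tau_n$ and $\Delta=10^{-4}\rho_n$. For $n=1$, take $X=0$ and $t=R$, and let $F(w,\cdot)$ be the output when $Z_1=w/R$. This proves (a).

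Under the conditions of (b), the sequence $\ell_n$ is nonincreasing, so $\bar\ell_n\le\sqrt N\ell_n$. Also $\ell_1\ge R$, and $\rho_n,\ell_n\ge\tau_n$ for $n\ge2$. Unrolling (2) gives

$$e_N^2=\max\{R^3/\ell_1,\ \tau_2^3/\ell_2,\dots,\tau_N^3/\ell_N\}.$$

Hence (a) implies $\mathcal E^2\ge ce_N^2/\sqrt N$. ∎

**Proof of Corollary 1(a).** Apply Lemma 1 to the last step, with $\Delta=10^{-4}\rho(\tau)$ and $\ell=R^2/\tau_N\le R^2/\tau$. ∎

## B THE ERROR OF ONE LIPSCHITZ STEP

**Lemma 2.** *Let $\mu,q\in\mathcal P_R$, $t\sqrt d\le R$ and $L\ge4$. Put $\nu=\mu*\mathcal N(0,t^2I_d)$ and $w=W_4(\nu,q)$. There is an $L$-Lipschitz map $f:\mathbb R^d\to B_R$ with*

$$W_2^2(f\sharp\nu,q)\le\frac CL\Big(dw^2+\frac{\sqrt d\,w^3}{t}\Big),\qquad W_4^4(f\sharp\nu,q)\le\frac{CR\sqrt d}{Lt}\,R^{1/2}w^{7/2}.\tag{4}$$

**Proof.** We may assume that $q$ is finitely supported. The general case follows by approximation and the Arzelà–Ascoli theorem.

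Let $\Psi$ be the optimal map from $\nu$ to $q$ for the quartic cost, and let $u(x)=\Psi(x)-x$. Then $\|u\|_{L^4(\nu)}=w$. For $x,x'$ in a Borel set $D$ of full measure,

$$|\Psi(x)-x|^4+|\Psi(x')-x'|^4\le|\Psi(x')-x|^4+|\Psi(x)-x'|^4.\tag{5}$$

*Step 1: the map.* Let $s=\sqrt3/L<1/2$ and $S(x)=x+su(x)$. Fix $x,x'\in D$, and write $\xi=x-x'$ and $\zeta=\Psi(x)-\Psi(x')$. Suppose $\zeta\ne0$.

The Hessian of $|z|^4$ is $4|z|^2I+8zz^\top$. Let $H$ be its average over $z=u(x')+\beta\zeta-\alpha\xi$, with $(\alpha,\beta)\in[0,1]^2$. Then $mI\preceq H\preceq3mI$ for some $m>0$. Inequality (5) says exactly that $\langle H\xi,\zeta\rangle\ge0$. Since $S(x)-S(x')=(1-s)\xi+s\zeta$, we get

$$3m|S(x)-S(x')|^2\ge s^2\langle H\zeta,\zeta\rangle\ge ms^2|\zeta|^2.$$

Thus $S$ is injective on $D$, and $f(S(x)):=\Psi(x)$ is $L$-Lipschitz on $S(D)$. Extend $f$ by Kirszbraun's theorem and project its values onto $B_R$.

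*Step 2: a pointwise inequality.* Let $v(x)=f(x)-x$ on $S(D)$, and $v(x)=0$ elsewhere. We claim that on $D$,

$$|f-\Psi|^2\le4(|u|^2-|v|^2).\tag{6}$$

If $v(x)=0$, this follows from $|f(x)-f(S(x))|\le\sqrt3|u(x)|$.

Otherwise $x=S(x')$ for some $x'\in D$. With $b=s/(1-s)\le1$, we have $x-x'=bv$ and $u(x')=(1+b)v$, where $u,v$ without arguments are evaluated at $x$. Rescale so that $|v|=1$, and put $\alpha=|u|$ and $\beta=\langle u,v\rangle$. Inequality (5) becomes

$$|u+bv|^4-\alpha^4\ge(1+b)^4-1.$$

The left side is at most $(\alpha+b)^4-\alpha^4$, so $\alpha\ge1$. Since $|u-v|^2=(\alpha^2-1)+2(1-\beta)$, the claim holds if $\beta\ge1$. If $\beta<1$, factor both sides:

$$(2\beta+b)(2\alpha^2+2b\beta+b^2)\ge(2+b)(2+2b+b^2).$$

The second factor on the left is positive and at most $\alpha^2(2+2b+b^2)$. Hence $2\beta+b\ge(2+b)/\alpha^2$. This gives $2(1-\beta)\le3(\alpha^2-1)$ and proves (6).

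*Step 3: integration.* By (6), $|f-\Psi|^p\le16(|u|^p-|v|^p)$ for $p\in\{2,4\}$. On each cell of $\Psi$, the map $S$ is a homothety of ratio $1-s$. Therefore

$$\int|v|^p\,d\nu=(1-s)^{d+p}\int|u(x)|^p\,\nu(x+su(x))\,dx.$$

Since $\nabla^2\log\nu\succeq-I/t^2$, we have $\nu(x+z)\ge\nu(x)e^{-|z||\nabla\log\nu(x)|}e^{-|z|^2/(2t^2)}$. Put $g=|\nabla\log\nu|+1/t$. Using $1-e^{-r^2/2}\le r$, we obtain

$$1-(1-s)^{d+p}\,\frac{\nu(x+su)}{\nu(x)}\le s(d+p+|u|g).$$

Consequently,

$$\int|f-\Psi|^p\,d\nu\le\frac CL\int|u|^p(d+|u|g)\,d\nu.$$

The score of $\nu$ is a conditional expectation of $-Z/t$, so $\|g\|_{L^j(\nu)}\le C_j\sqrt d/t$ for every $j$. Hölder's inequality now gives the first bound in (4).

For the second, note that $\|u\|_{L^j(\nu)}\le C_jR$. Hence $\Theta=d+|u|g$ satisfies $\|\Theta\|_{L^j(\nu)}\le C_jR\sqrt d/t$. Conclude with $\int|u|^4\Theta\,d\nu\le(\int|u|^4d\nu)^{7/8}(\int|u|^4\Theta^8d\nu)^{1/8}$. ∎

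**Proof of the upper bound in Theorem 1.** Suppose $t\sqrt d<R$. The identity map has squared error at most $t^2d$. If $L\ge4$, Lemma 2 with $\mu=q=q_0$ and $w\le2t\sqrt d$ gives $Ct^2d^2/L$.

Suppose $t\sqrt d\ge R$. The zero map has squared error at most $R^2$. Multiplying the input by $\lambda=R/(t\sqrt d)$ reduces its noise level to $R/\sqrt d$ and gives $w\le4R$. If $L/\lambda\ge4$, Lemma 2 with constant $L/\lambda$ gives $CR^2d\lambda/L=CR^3\sqrt d/(tL)$. In both cases, the trivial map suffices whenever Lemma 2 does not apply. ∎

**Proof of Corollary 1(b).** Let $\kappa=\tau\sqrt d/R$. If $\kappa>1/4$, use zero maps. Otherwise take $f_1=0$ and use Lemma 2 at each later step. The numbers $w_n=W_4^4(p_n,q_0)/R^4$ satisfy

$$w_1\le1,\qquad w_n\le C\kappa\,(w_{n-1}+\kappa^4)^{7/8}.$$

For $n=2,\dots,7$, this gives $w_n\le C\kappa^{\alpha_n}$ with $\alpha_n=1,\ 1.87,\ 2.63,\ 3.30,\ 3.88,\ 4$. The input of step eight therefore has $w\le C\tau\sqrt d$. The first bound in (4) gives $W_2^2(p_8,q_0)\le Cd^2\tau^4/R^2$. ∎

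## C THE MULTI-STEP CONSTRUCTION

Rescale so that $R=1$. Assume the conditions of Theorem 2(b), except for the lower bounds by $\Gamma$. Put $J=\lceil\log_2(1/e_N)\rceil+2$.

In this appendix, constants may depend on $d$ and $N$, and $x\lesssim y$ means $x\le J^Cy$. We first construct a sampler with $\mathrm{Lip}(f_n)\lesssim L_n$ and error $\lesssim e_N$.

### C.1 THE TREE

Set

$$\theta=\tfrac12(1-1/J),\qquad\lambda=\theta^{1/d}\in[\tfrac12,2^{-1/d}],\qquad h_0=\theta^J.$$

Then $e_N/32\le h_0\le e_N$. Let $m=dJ+2$ and $\Sigma=\{\pm1\}^m$, with indices starting at $0$. Give $\Sigma$ the ultrametric $D(\sigma,\sigma')=\lambda^k$, where $k$ is the first index at which $\sigma$ and $\sigma'$ differ.

Let $\mathbf b_k$ be the unit vector in coordinate $k\bmod d$. For a height $h\ge0$, define

$$\phi_k(h)=\min\Big\{\lambda^k,\frac{(\lambda^k-h)_+}{1-\lambda}\Big\},$$

$$P(\sigma,h)=\sum_{k<m}\sigma_k\phi_k(h)\mathbf b_k,\qquad P^*(\sigma,h)=\sum_{k<m}\sigma_k\frac{2^{-k/d}}{\lambda^k}\phi_k(h)\mathbf b_k.$$

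The ratios $2^{-k/d}/\lambda^k$ are at most $8$. Both maps are therefore bounded by $C$ and $C$-Lipschitz in $h$. Each takes the same value at $(\sigma,h)$ and $(\sigma',h)$ when $D(\sigma,\sigma')\le h$.

By binary expansion, every point of $B_1$ lies within $Ch_0$ of some $P^*(\sigma,0)$. Fix a law $\pi$ on $\Sigma$ such that $W_2(P^*(\cdot,0)\sharp\pi,q_0)\le Ch_0$. Let $E=P(\Sigma,0)$ be the set of leaves.

**Lemma 3.** *We have $|P(\sigma,0)-P(\sigma',0)|\ge D(\sigma,\sigma')/J$. For $h\in[h_0,1]$, we have $\mathrm{dist}(P(\sigma,h),E)\ge h/(2J)$.*

**Proof.** Within one coordinate, the term $\lambda^j$ exceeds the sum of all later terms by at least $\lambda^j(1-\frac\theta{1-\theta})\ge\lambda^j/J$. This proves the first claim.

For the second, let $\lambda^{k+1}<h\le\lambda^k$, and compare $P(\sigma,h)$ with $P(\sigma',0)$. If the sequences first differ at some $j<k$, the same argument gives distance at least $\lambda^j/J$. Otherwise, consider coordinate $(k+1)\bmod d$. Its terms with index below $k+1$ agree, because $d\ge2$. Its remaining terms vanish in $P(\sigma,h)$. The distance is therefore at least $\lambda^{k+1}/J\ge h/(2J)$. ∎

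### C.2 THE INVARIANT

Let $\eta\in[h_0,1]$. Call a random vector $V$ *$\eta$-regular* if it can be coupled with $\sigma\sim\pi$ and an event $G$, with $\mathbb P(G^c)\lesssim h_0^2$, so that the following hold.

- **(R1)** On $G$, $|V-P(\sigma,0)|\lesssim\mathrm{dist}(V,E)+\eta$.
- **(R2)** The law of $V$ restricted to $G$ is at most a finite sum $\sum_bm_bU_b$. Each $U_b$ is the uniform law on a ball centered in $E$ with radius $r_b\ge\eta$, and $\sum_bm_br_b^2\lesssim\eta^2$.

A standard Gaussian vector $Z$ is $1$-regular. Take $\sigma$ independent, $G=\{|Z|\le C\sqrt J\}$, and a single ball.

If $V$ is $\eta$-regular and $\tau\le C\eta$, then so is $V+\tau Z$ for an independent $Z$. Indeed, intersect $G$ with $\{|Z|\le C\sqrt J\}$. Then enlarge each radius by a factor $1+C\sqrt J$, and each weight by the $d$-th power of that factor.

**Lemma 4.** *Let $V$ be $\eta$-regular, let $L\ge1$, and let $\max\{h_0,\eta/\sqrt L\}\le\eta'\le\eta$. There are maps $F,F^*:\mathbb R^d\to\mathbb R^d$, bounded by a constant depending only on $d$ and with Lipschitz constants $\lesssim L$, such that $F(V)$ is $\eta'$-regular and $W_2(\mathrm{law}(F^*(V)),q_0)\lesssim\eta'$.*

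**Proof.** *Step 1: cubes.* Let $\nu$ be the law of $V$ restricted to $G$, and let $H(x)=\mathrm{dist}(x,E)+\eta$. Partition $\mathbb R^d$ into the maximal half-open dyadic cubes $Q$ whose side $s_Q$ is at most $\inf_QH$. By maximality, $s_Q\le H\le Cs_Q$ on $Q$. Keep the finitely many cubes of positive $\nu$-mass, and let $\Omega$ be their union.

Let $\omega_Q$ be the essential supremum of the density of $\nu$ on $Q$. Put $\omega=\sum_Q\omega_Q\,\mathrm{Leb}|_Q$, so that $\nu\le\omega$. A cube meeting a ball in (R2) has side at most $2r_b$ and lies in the concentric ball of radius $Cr_b$. Together with $s_Q\ge c\eta$, this gives

$$\sum_Q\omega_Qs_Q^{d+2}\lesssim\eta^2,\qquad\omega(\Omega)\lesssim1.\tag{7}$$

*Step 2: an exact assignment.* Let $\pi_Q$ be the law of $\sigma$ restricted to $G\cap\{V\in Q\}$. Assign the box $Q$ to the empty prefix.

Given the box of a prefix of length $k$, cut it orthogonally to $\mathbf b_k$. Place the cut so that the $\nu$-masses of the two parts equal the $\pi_Q$-masses of the two extensions. This is possible because $\nu$ has a density. If one extension has zero mass, give the whole box to the other.

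This defines $\Psi:\Omega\to\Sigma$ with $\Psi\sharp(\nu|_Q)=\pi_Q$. Replacing $\sigma$ by $\Psi(V)$ on $G$ preserves its law $\pi$.

By (R1), $|P(\Psi(x),0)-x|\lesssim H(x)$ on $\Omega$. Lemma 3 then gives a number $A$ with $1\le A\lesssim1$ such that

$$D(\Psi(x),\Psi(x'))\le A(s_Q+|x-x'|)\qquad(x\in Q,\ x'\in\Omega).\tag{8}$$

*Step 3: the height.* Put $M=2AL$, and define on $\Omega$

$$h(x)=\max\Big\{\eta',\ \sup_{x'\in\Omega}\big[D(\Psi(x),\Psi(x'))-M|x-x'|\big]\Big\}\in[\eta',1].$$

Fix $x,x'\in\Omega$ and let $h^*=h(x)+M|x-x'|$. By definition, $D(\Psi(x),\Psi(x'))\le h^*$. The ultrametric inequality then gives $h(x')\le h^*$. So $h$ is $M$-Lipschitz. Since $P(\Psi(x),h^*)=P(\Psi(x'),h^*)$, the map $P(\Psi,h)$ is $CM$-Lipschitz. The same holds for $P^*(\Psi,h)$.

We claim that

$$\omega\{h>r\}\lesssim\eta'^2/r^2\qquad\text{for all }r>0.\tag{9}$$

For $r<\eta'$, this follows from (7). Let $r\ge\eta'$, and suppose $x\in Q$ has $h(x)>r$. Some $x'$ satisfies $D(\Psi(x),\Psi(x'))=\lambda^k>r+M|x-x'|$. By (8),

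$$r<\lambda^k\le2As_Q.\tag{10}$$

Moreover, $x'$ lies outside the box of the length-$(k+1)$ prefix that contains $x$. So $x$ is within $\lambda^k/M$ of a face of that box.

By (8), a cut at index $j$ occurs in $Q$ only if $\lambda^j\le CAs_Q$. Cuts orthogonal to a given axis occur at most once every $d$ indices, and $2^{1/d}\le1/\lambda$. A line parallel to an axis therefore meets at most $CAs_Q/\lambda^k$ boxes of prefix length $k+1$ in $Q$.

By Fubini's theorem, the points within $\lambda^k/M$ of a face of their own box have volume at most $CAs_Q^d/M\le Cs_Q^d/L$. Sum over $k<m$ and over cubes with $s_Q\ge r/(2A)$. By (7), we get $\omega\{h>r\}\lesssim\eta^2/(Lr^2)$, which proves (9).

*Step 4: the final map.* Let $F^*=P^*(\Psi,h)$ on $\Omega$. Extend it by Kirszbraun's theorem, and project onto a ball of radius $C$ containing its values on $\Omega$.

On $G$, $F^*(V)$ is within $Ch(V)$ of $P^*(\Psi(V),0)$. By (9),

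$$\int h^2\,d\nu\le\eta'^2+\int_{\eta'}^12r\,\omega\{h>r\}\,dr\lesssim\eta'^2.$$

The event $G^c$ contributes $\lesssim h_0^2$ to the squared error. The choice of $\pi$ now gives the claim about $F^*$.

*Step 5: spreading the undecided mass.* For $j\in\mathbb Z$ and $z\in[2^{-j-2},2^{-j-1}]$, define

$$\chi(u,z)=\min\{\mathrm{dist}(u,2^{-j}\mathbb Z),\ 2z-\mathrm{dist}(u,2^{-j}\mathbb Z)\}.$$

The definitions agree at common endpoints. We have $0\le\chi\le z$, and $\chi$ is $1$-Lipschitz in $u$ and $2$-Lipschitz in $z$. For fixed $j$ and $u$ in a dyadic interval of length $2^{-j}$, $\chi$ takes the value of one of four affine functions of $(u,z)$. Each has slope $\pm1$ in $u$ and slope $0$ or $2$ in $z$.

Let $\beta=1/(4J\sqrt d)$. Let $\Lambda$ be a power of two in $[C_1M,2C_1M]$, where $C_1$ is a sufficiently large constant. Define on $\Omega$

$$F(x)=P(\Psi(x),h(x))+\big(\chi(\Lambda x_i,\beta h(x))\big)_{i=1}^d,$$

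and extend it as in Step 4. This map is $C\Lambda$-Lipschitz. By Lemma 3, $\mathrm{dist}(F(x),E)\ge h(x)/(4J)$, while $|F(x)-P(\Psi(x),0)|\le Ch(x)$. This proves (R1) for $F(V)$.

For (R2), put $r_j=2^{-j-1}/\beta$ and $\Omega_j=\{r_j/2<h\le r_j\}$. Only $O(J)$ of these sets are nonempty, and those have $r_j\ge\eta'$. Cover $\Omega_j$ by the dyadic cubes $S$ of side $2^{-j}/\Lambda$ that meet it.

By (10) and $\eta'\le\eta$, we have $h\le CAs_Q$ on $Q$. For large $C_1$, each $S$ therefore lies inside a single $Q$. Since $h$ is $M$-Lipschitz, we also have $h>r_j/4$ on all of $S$.

Split $S\cap\Omega_j$ into at most $4^d$ Borel pieces according to the affine branches of $\chi$. On each piece, $F$ equals $\Lambda\,\mathrm{diag}(\pm1)\,x$ plus a $CM$-Lipschitz map. For large $C_1$, it thus expands distances by at least $\Lambda/2$. It pushes Lebesgue measure on that piece to a measure with density at most $(2/\Lambda)^d$.

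The set $F(S\cap\Omega_j)$ lies in a ball of radius $Cr_j$ centered in $E$. If $U$ is the uniform law on this ball, then

$$F\sharp(\nu|_{S\cap\Omega_j})\le C\omega_Q(r_j/\Lambda)^d\,U\lesssim\omega(S)\,U.$$

By (9), level $j$ contributes $\lesssim r_j^2\,\omega\{h>r_j/4\}\lesssim\eta'^2$ to the sum in (R2). Summing over $j$ completes the proof. ∎

### C.3 PROOF OF THE UPPER BOUND IN THEOREM 2(b)

Let $\eta_1=1$, let $\eta_n=\max\{e_{n-1},\tau_n\}$ for $2\le n\le N$, and let $\eta_{N+1}=e_N$. This sequence is nonincreasing and lies in $[h_0,1]$. Let $\kappa\ge1$ be the constant that bounds the maps in Lemma 4.

Start from $V_1=Z_1$. At step $n$, apply Lemma 4 to $V_n$ with $(\eta,\eta')=(\eta_n,\eta_{n+1})$. Use $L=\tau_1L_1$ when $n=1$, and $L=L_n$ otherwise. Recursion (2) gives the required condition on $\eta'$. For $n<N$, the vector

$$V_{n+1}=F_n(V_n)+\kappa\tau_{n+1}Z_{n+1}$$

is $\eta_{n+1}$-regular, so the construction can continue.

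Set $X^n=F_n(V_n)/\kappa$ for $n<N$, and let $X^N$ be the projection of $F_N^*(V_N)$ onto $B_1$. We have $V_1=(\tau_1Z_1)/\tau_1$, and $V_n=\kappa(X^{n-1}+\tau_nZ_n)$ for $n\ge2$. So this is a sampler of the form (1), with all outputs in $B_1$. For some $C_0=C_0(d,N)$, it has $\mathrm{Lip}(f_n)\le J^{C_0}L_n$ and error at most $J^{C_0}e_N$.

Finally, take $C(d,N)=2C_0$, so that $J^{C_0}\le\Gamma$. Under the hypotheses of Theorem 2(b), we may run the construction with $L_n/\Gamma$ in place of $L_n$. This increases $e_N$ by a factor of at most $\Gamma^{N/2}$, and it does not increase $J$. The resulting maps are $L_n$-Lipschitz, and the error is at most $\Gamma^{1+N/2}e_N$. ∎
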